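\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cstar}{c_\star}
\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Election Control with Unknown Preferences:\\How Many Voters Must Be Polled?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In election control through social influence, a controller seeds $B$ of the $n$ voters in a network to raise the margin of victory of one of $m$ candidates. Abouei Mehrizi, Cor\`o, Cruciani, and D'Angelo describe each voter by a probability distribution over the candidates and give a $\frac16(1-\frac1e)$-approximation in their model R-PLTR. Their controller is handed all $n$ distributions. We show how far this guarantee can be improved when preferences must be obtained by polling.

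Suppose that the best seed set raises the margin by at least $\delta n$, with $\delta$ small. For fixed $m\ge3$, exceeding the ratio $\frac{m}{2(m-1)}$ by a constant takes $\Omega(1/\delta^2)$ polls, even with adaptivity and unlimited computation. This threshold is exact for large budgets: with unlimited computation, every smaller ratio is attained with $O(\frac B\delta\log\frac1\delta)$ polls, independently of $n$, once $B$ exceeds a constant depending on the ratio. A non-adaptive controller needs that many polls for any constant ratio. In polynomial time, for all $m$ and $B$ and fixed $\varepsilon>0$, the same order of polls gives ratio $\frac12-\varepsilon$, and $O(1/\delta^2)$ further polls give $1-\frac1e-\varepsilon$.
\end{abstract}

\section{Introduction}

A campaign that spreads through a social network should start where it will reach persuadable voters, and above all the supporters of the strongest rival. Wilder and Vorobeychik~\cite{WV18} formalized this task as \emph{election control through social influence}. In its constructive version, a controller chooses a few seeds to maximize the increase in the \emph{Margin of Victory} ($\MOV$) of a target candidate. Cor\`o et al.~\cite{CCDP19} treated scoring rules under the Linear Threshold Model (LTM)~\cite{KKT15}, and Castiglioni et al.~\cite{CFGL21} treated messages about several candidates. In these works the controller knows the voters' preferences.

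Abouei Mehrizi, Cor\`o, Cruciani, and D'Angelo~\cite{ACCD} replaced each voter's preference by a probability distribution over the candidates. They introduced two models, \emph{Probabilistic Linear Threshold Ranking} (PLTR) and its relaxation R-PLTR. They proved that control in PLTR is as hard to approximate as Densest $k$-Subgraph. For R-PLTR they obtained the ratio $\frac16(1-\frac1e)\approx0.105$, which to our knowledge is the best one published. Their controller still needs a distribution for every voter. It is natural to ask how much of this information is necessary for a given ratio.

Two lines of work count queries in related settings. Predicting the winner of a plurality election with margin $\delta n$ takes $\Theta(1/\delta^2)$ sampled votes~\cite{DB15}; see~\cite{DKS26} for recent work on district elections. No intervention is chosen there. In influence maximization, Borgs et al.~\cite{BBCL14} and Eckles et al.~\cite{EEMR19} bound the number of queries to the \emph{network} needed to find good seeds. Here the network is known, the \emph{preferences} are hidden, and the objective depends on which rival is ahead. We know of no earlier bounds for this problem.

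\paragraph{Contribution.}
In Section~\ref{sec:model} we add polling to the models of~\cite{ACCD}. We consider constructive control on instances in which $B$ seeds can raise the margin by at least $\delta n$. The number of polls needed changes abruptly at the ratio
\[
\rho_m:=\frac{m}{2(m-1)},
\]
which is $3/4$ for three candidates, is $2/3$ for four, and tends to $1/2$. Fix $m\ge3$ and a ratio $\alpha$. For small $\delta$ and for $B$ above a constant, we prove that the least number of non-adaptive polls that allows an $\alpha$-approximation in R-PLTR, with unlimited computation, is
\begin{equation}\label{eq:main}
\Theta\Big(\frac B\delta\log\frac1\delta\Big)\ \text{ if }0<\alpha<\rho_m,
\qquad
\Theta\Big(\frac B\delta\log\frac1\delta+\frac1{\delta^2}\Big)\ \text{ if }\rho_m<\alpha<1 .
\end{equation}
Adaptivity can save at most the logarithm. Thus, for a fixed budget, passing $\rho_m$ nearly squares the number of polls. The reason is that finding persuadable voters is much cheaper than finding out which rival leads.

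In Section~\ref{sec:hardness} we prove the lower bounds. They use no complexity assumption and hold in both models.

In Section~\ref{sec:approx} we match them. The main step is to construct one seed set that is $\rho_m$-competitive, up to a small error, against all rivals at once. We also give polynomial-time controllers for R-PLTR that work for all $m$ and $B$. One has ratio $\frac12-\varepsilon$ and uses the smaller number of polls in~\eqref{eq:main}. By the lower bound, no constant above $\frac12$ can be guaranteed for all $m$ with that many polls. The other has ratio $1-\frac1e-\varepsilon$ and uses the larger number. In the original setting of~\cite{ACCD}, it improves the ratio $\frac16(1-\frac1e)$ to $1-\frac1e-\varepsilon$.

\section{Influence Models and Problem Statement}
\label{sec:model}

\paragraph{Background.}
Let $G=(V,E)$ be a directed graph on $n$ voters, with edge weights $b_{uv}\ge0$ such that $\sum_u b_{uv}\le1$ for all $v$. We use the live-edge description of LTM~\cite{KKT15}. Each node $v$ independently keeps at most one incoming edge, namely $(u,v)$ with probability $b_{uv}$. Given a seed set $S$, the set $A$ of \emph{active} nodes consists of the nodes reachable from $S$ along kept edges. We use the inequalities of Hoeffding, Pinsker, and Efron--Stein in their standard forms~\cite{BLM13}.

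\paragraph{Notation.}
The candidates are the target $\cstar$ and $k=m-1$ opponents $c_1,\dots,c_k$. Voter $v$ has a distribution $\pi_v$ over them. Seed sets have size at most $B$, and every maximum over $S$ ranges over such sets. The influence received by $v$ is $I_v:=\sum_{u\in A}b_{uv}\in[0,1]$.

\paragraph{PLTR and R-PLTR Models.}
An update of voter $v$ adds $I_v$ to $\pi_v(\cstar)$ and then divides all entries of $\pi_v$ by $1+I_v$. In R-PLTR all voters are updated, and in PLTR only the active ones are~\cite{ACCD}. The score $F(c,S)$ is the expected number of votes for $c$ after the updates. The objective $\MOV(S)$ is the increase of $F(\cstar,S)-\max_jF(c_j,S)$ over its value at $S=\emptyset$. We write $\OPT:=\max_S\MOV(S)$.

Let $q_v(S):=\E\big[\frac{I_v}{1+I_v}\big]$ in R-PLTR and $q_v(S):=\E\big[\one[v\in A]\frac{I_v}{1+I_v}\big]$ in PLTR. Define
\[
g_j(S):=\sum_{v\in V}\pi_v(c_j)\,q_v(S),\qquad g:=\sum_{j=1}^k g_j,\qquad h_j:=g+g_j .
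\]
Then $c_j$ loses $g_j(S)$ votes and $\cstar$ gains $g(S)$. Let $\Delta_j:=\max_iF(c_i,\emptyset)-F(c_j,\emptyset)\ge0$ be the initial gap between $c_j$ and the leading opponent. We obtain
\begin{equation}\label{eq:mov}
\MOV(S)=\min_{j}\big(h_j(S)+\Delta_j\big).
\end{equation}
Since some $\Delta_j$ is zero, $0\le g(S)\le\MOV(S)\le2g(S)$. In particular, in these models the factor $\frac13$ lost in~\cite[Theorem~3]{ACCD} by optimizing the score can be replaced by $\frac12$.

\paragraph{Problem Statement.}
An instance is \emph{$\delta$-controllable} if $\OPT\ge\delta n$. A \emph{controller} is a randomized algorithm that is given the weighted graph, $m$, $B$, and $\delta$, but not the distributions. It may \emph{poll} a voter $v$, which reveals $\pi_v$, and it finally outputs a seed set $S$. It is \emph{non-adaptive} if it chooses all voters to poll before seeing any answer.

For given $m$, $B$, and $\delta$, a controller is \emph{$\alpha$-approximate with $N$ polls} if it never makes more than $N$ polls, and $\E[\MOV(S)]\ge\alpha\,\OPT$ on every $\delta$-controllable instance of any size.

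Our algorithms use a weaker kind of poll: they choose $v$ uniformly at random and see a single candidate drawn from $\pi_v$.

\section{Hardness Results}
\label{sec:hardness}

In this section we prove two lower bounds. Theorem~\ref{thm:quadratic} gives the cost of exceeding $\rho_m$, and Theorem~\ref{thm:linear} gives the cost of any constant ratio. In both proofs $n\to\infty$ with the other parameters fixed, and
\[
s:=\lceil2\delta n/B\rceil,\qquad\text{so that}\qquad 2\delta n\le Bs=(2+o(1))\,\delta n .
\]
A \emph{star} is a center with edges of weight $1$ to $s$ leaves. Centers vote for $\cstar$. In either model, a leaf $v$ has $q_v(S)=\frac12$ if its center is in $S$, and $q_v(S)=0$ otherwise. Centers and isolated voters have $q_v(S)=0$.

Every voter in our instances votes for one candidate with certainty. The assumption of~\cite{ACCD} that all probabilities are at least inverse polynomial can be met by mixing each $\pi_v$ with the uniform distribution, with weight $n^{-2}$. This changes every $\MOV(S)$ by at most $4/n$ and affects neither proof.

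\begin{thrm}\label{thm:quadratic}
Let $m\ge3$, $B\ge1$, $\varepsilon>0$, and $\delta\le\frac1{8(m-1)}$. In PLTR and in R-PLTR, a $(\rho_m+\varepsilon)$-approximate controller needs at least $\frac{\varepsilon^2}{2(m-2)\delta^2}$ polls.
\end{thrm}

\begin{proof}
For each opponent $c_j$, create $B$ stars whose leaves vote for $c_j$. For large $n$ the stars contain at most $n/2$ voters. All other voters are isolated. Choose $J\in\{1,\dots,k\}$ uniformly, and let $\eta:=4\delta$. Independently, each isolated voter is assigned to $c_J$ with probability $\eta$, and to a uniformly random opponent otherwise.

Given $J$, the initial lead of $c_J$ over any other opponent has expectation at least $\eta n/2=2\delta n$ and variance at most $n$. Since $Bs/2=(1+o(1))\delta n$, the event $\mathcal E$ that all these leads are at least $Bs/2$ has probability $1-o(1)$.

Let $B_j$ be the number of seeded centers whose leaves vote for $c_j$, so that $g_j(S)=B_js/2$. On $\mathcal E$, the minimum in~\eqref{eq:mov} is attained at $J$. Hence $\MOV(S)\le(B+B_J)s/2$ and $\OPT=Bs$, and the instance is $\delta$-controllable. As $2\rho_m=1+\frac1k$, the guarantee of the controller implies
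\begin{equation}\label{eq:need}
\E[B_J/B]\ge\frac1k+2\varepsilon-o(1).
\end{equation}

We bound the left side by a change of measure, as in bandit lower bounds~\cite{ACFS02}. Let $P_j$ be the law of the controller's random bits and answers when $J=j$. Let $P_0$ be their law when all isolated voters are assigned to uniformly random opponents. Only the first poll of an isolated voter is distributed differently under $P_j$ and $P_0$. The relative entropy of such an answer is at most its $\chi^2$-divergence, which is
\[
k\Big(\eta^2\big(1-\tfrac1k\big)^2+(k-1)\tfrac{\eta^2}{k^2}\Big)=(k-1)\eta^2 .
\]
If there are $N$ polls, the chain rule and Pinsker's inequality bound the total variation distance between $P_j$ and $P_0$ by $\sqrt{8N(k-1)\delta^2}$. Since $B_j/B\in[0,1]$ and $\sum_jB_j\le B$,
\[
\E[B_J/B]=\frac1k\sum_j\E_{P_j}[B_j/B]\le\frac1k+\sqrt{8N(k-1)\delta^2}.
\]
Comparing with~\eqref{eq:need} and letting $n\to\infty$ gives $8N(k-1)\delta^2\ge4\varepsilon^2$.
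\end{proof}

The next construction hides a few valuable components among many others, as do the lower bounds of~\cite{BBCL14,EEMR19}.

\begin{thrm}\label{thm:linear}
Let $m\ge2$, $B\ge1$, $\alpha\in(0,1]$, and $\delta\le(\alpha/80)^2$. In PLTR and in R-PLTR, an $\alpha$-approximate controller needs at least $\frac{\alpha B}{80\delta}$ polls. If it is non-adaptive, it needs at least $\frac{\alpha B}{160\delta}\cdot\frac{\ln(1/\delta)}{\ln(8/\alpha)}$ polls.
\end{thrm}

\begin{proof}
Create $\ell:=\lfloor B/(4\delta)\rfloor$ stars, which fit for large $n$. The remaining voters are isolated and vote for $\cstar$. Each star is independently \emph{rich} with probability $\lambda:=B/\ell\le8\delta$. All leaves of a rich star vote for $c_1$. Every other leaf independently votes for $c_1$ with probability $\beta:=\alpha/8$, and for $\cstar$ otherwise. No other opponent has any votes, so $\MOV(S)=2g_1(S)$. This is the number of $c_1$-leaves whose center is seeded.

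A binomial variable with integer mean has that mean as its median~\cite{KB80}. So with probability at least $\frac12$ there are at least $B$ rich stars, and then $\OPT=Bs$. Since $\MOV\ge0$ always, $\E[\MOV(S)]\ge\alpha Bs/2$. With probability $1-o(1)$, every star that is not rich has at most $\alpha s/4$ leaves voting for $c_1$. Hence, for large $n$, the number $Y$ of rich stars with a seeded center satisfies
\[
\E[Y]\ge\alpha B/5 .
\]

At most $N+B$ stars are polled or seeded. When a star is touched for the first time, it is rich with probability $\lambda$, whatever happened before. Thus $\E[Y]\le8\delta(N+B)$, and $N\ge\frac{\alpha B}{40\delta}-B\ge\frac{\alpha B}{80\delta}$.

Now let the controller be non-adaptive, and condition on its random bits. Put $t:=\frac{\ln(1/\delta)}{2\ln(1/\beta)}$, so that $\beta^t=\sqrt\delta$. At most $N/t$ stars have more than $t$ polled leaves, and they contribute at most $\lambda N/t$ to $\E[Y]$. Given all answers, any other star is rich with probability at most
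\[
\frac{\lambda}{\lambda+(1-\lambda)\beta^t}\le\lambda\beta^{-t}\le8\sqrt\delta\le\frac{\alpha}{10}.
\]
Therefore $\alpha B/5\le8\delta N/t+\alpha B/10$, which gives $N\ge\frac{\alpha Bt}{80\delta}$.
\end{proof}

\section{Approximation Results}
\label{sec:approx}

In this section we first show that few polls suffice to estimate all the functions $h_j$. We then show how to choose seeds without knowing the gaps $\Delta_j$, and finally how to use the gaps when there are enough polls to estimate them. Throughout, $\varepsilon\in(0,1)$, $C$ denotes a sufficiently large absolute constant, and
\[
N_1:=\Big\lceil\frac{CB}{\varepsilon^2\delta}\ln\frac2{\varepsilon\delta}\Big\rceil,\qquad
N_2:=\Big\lceil\frac{C}{\varepsilon^2\delta^2}\Big\rceil .
\]
``Polynomial time'' means expected time polynomial in the input size and $1/\delta$, for fixed $\varepsilon$. It suffices to prove each theorem with a loss of $O(\varepsilon)$ in the ratio, since $\varepsilon$ can then be rescaled. We assume $B\le n$, as otherwise seeding all voters is optimal.

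\paragraph{Estimating the Gains from Polls.}
A \emph{colored coverage instance} is a finite set of items $d$, each with a weight $w_d\ge0$, a color $\kappa(d)\in\{1,\dots,k\}$, and a set $R_d\subseteq V$. It defines the functions
\[
\hat g_j(S):=\sum_{d:\,\kappa(d)=j}w_d\,\one[S\cap R_d\ne\emptyset].
\]
For any estimates $\hat g_j$ of the $g_j$, we write $\hat g:=\sum_j\hat g_j$ and $\hat h_j:=\hat g+\hat g_j$. Their error is $\xi:=\max_{j,S}|\hat h_j(S)-h_j(S)|$.

A union bound over seed sets would make the number of polls grow with $\log n$. We avoid this because the reachable sets of a live-edge graph are nested or disjoint.

\begin{lemma}\label{lem:estimate}
On a $\delta$-controllable instance of PLTR or R-PLTR, $N_1$ non-adaptive polls yield nonnegative estimates $\hat g_j$ with $\E[\xi]\le\varepsilon\,\OPT$. In R-PLTR the estimates form a colored coverage instance, which is built in polynomial time.
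\end{lemma}

\begin{proof}
We first write $q_v(S)$ as a probability. A \emph{scenario} $\omega$ consists of a live-edge graph and an independent random list $L_v$ for each voter $v$. To build $L_v$, make $i\ge0$ independent draws with probability $2^{-i-1}$. Each draw gives $u$ with probability $b_{uv}$, and nothing with the remaining probability. Then $\E|L_v|\le1$. Given $A$, the list misses $A$ with probability
\[
\sum_{i\ge0}2^{-i-1}(1-I_v)^i=\frac1{1+I_v}.
\]
Let $\chi_v^\omega(S)$ be the indicator that $L_v\cap A\neq\emptyset$ and, in PLTR, that also $v\in A$. Then $q_v(S)=\E_\omega[\chi^\omega_v(S)]$.

Let $N=N_1$, and let $Z_i=(v_i,y_i)$, $i\le N$, be independent, with $v_i$ uniform in $V$ and $y_i$ drawn from $\pi_{v_i}$. Consider the functions $f(v,y)=q_v(S)\one[y\in D]$, where $S$ is a seed set and $D$ consists of one opponent or of all opponents. Write $Pf:=\E f(Z_1)$ and $P_Nf:=\frac1N\sum_if(Z_i)$. Each $nPf$ equals some $g_j(S)$ or $g(S)$, so $nPf\le\OPT$. Put $\theta:=\varepsilon/32$ and
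\[
X:=\max_f\big(|P_Nf-Pf|-\theta(P_Nf+Pf)\big)\ge0 .
\]

We bound $\E[X]$ by symmetrization with an offset, as in~\cite{LRS15}. Take an independent copy $Z'_1,\dots,Z'_N$ of the sample, uniform signs $\sigma_i$, and \emph{one} scenario $\omega$, shared by all sample points. Let $a_i$ and $a_i'$ be the values of $\chi_v^\omega(S)\one[y\in D]$ at $Z_i$ and $Z'_i$. Apply Jensen's inequality to the copy and to $\omega$, and exchange $Z_i$ with $Z_i'$ when $\sigma_i=-1$. This gives
\[
N\,\E[X]\le\E\max_{S,D}\Big(\Big|\sum_i\sigma_i(a_i-a_i')\Big|-\theta\sum_i(a_i+a_i')\Big).
\]
Condition on both samples and on $\omega$. Let $W$ be the number of distinct vectors $(a,a')\in\{0,1\}^{2N}$ that arise as $S$ and $D$ vary. For each such vector and either sign,
\[
\E_\sigma\exp\Big(\pm2\theta\sum_i\sigma_i(a_i-a_i')-2\theta^2\sum_i(a_i+a_i')\Big)\le1,
\]
because $\cosh z\le e^{z^2/2}$ and $(a_i-a_i')^2\le a_i+a_i'$. Summing these $2W$ bounds and taking logarithms shows that the conditional expectation of the maximum is at most $\ln(2W)/(2\theta)$.

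Let $U$ consist of the sampled voters and the members of their lists, so that $\E|U|\le4N$. The vector $(a,a')$ is determined by $A\cap U$ and by which of the $2N$ answers lie in $D$. The latter has at most $2N+2$ possibilities. In a live-edge graph all in-degrees are at most one. Hence, if two nodes reach a common node, then one of them reaches the other. The sets reachable from single nodes are therefore pairwise nested or disjoint, and have at most $2|U|$ distinct nonempty traces on $U$. Since $A\cap U$ is a union of at most $B$ traces, $W\le(2N+2)\binom{2|U|+B}{B}$. By concavity of the logarithm,
\[
\E\ln(2W)\le\ln(4N+4)+B\ln\big(e(1+8N/B)\big)=O\big(B\ln(2+N/B)\big).
\]
For $C$ large, it follows that $\E[X]\le\varepsilon\delta/16$.

The definition of $X$ and $\theta\le\frac12$ give $|P_Nf-Pf|\le2X+4\theta Pf$ for all $f$. So the estimates $\frac nN\sum_{i:\,y_i=c_j}q_{v_i}(S)$ have error at most $4nX+8\theta\,\OPT$. Its expectation is at most $\frac\varepsilon2\OPT$.

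Finally, we obtain $\hat g_j$ by replacing each $q_v(S)$ with the average of $\chi^\omega_v(S)$ over $Q=O(n/(\varepsilon\delta)^2)$ independent scenarios. This uses no polls. By Hoeffding's inequality, the largest deviation over all $n2^n$ pairs $(v,S)$ has expectation at most $\varepsilon\delta/4$. The expected error thus grows by at most $\varepsilon\delta n/2\le\frac\varepsilon2\OPT$. In R-PLTR, each pair of a scenario and a poll with $y_i=c_j$ is an item of color $j$ and weight $n/(NQ)$. Its set $R_d$ consists of the nodes that reach $L_{v_i}$ in that scenario.
\end{proof}

\paragraph{Competing Against All Opponents.}
Let $M_j:=\max_S\hat h_j(S)$ and $\Gamma:=\max_S\hat g(S)$. Then $\Gamma\le M_j\le2\Gamma$. Also $M_j\le2\,\OPT+\xi$, so $\E[\Gamma]\le3\,\OPT$. A seed set that is competitive for every $\hat h_j$ is competitive for the margin, whatever the gaps are. Precisely, for $0\le\rho\le1$,
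\begin{equation}\label{eq:transfer}
\hat h_j(S)\ge\rho M_j-\zeta\ \text{ for all }j
\quad\Longrightarrow\quad
\MOV(S)\ge\rho\,\OPT-\zeta-2\xi .
\end{equation}
Indeed, if $S^*$ is optimal, the hypothesis gives $h_j(S)+\Delta_j\ge\rho\,(h_j(S^*)+\Delta_j)-\zeta-2\xi$ for all $j$, and~\eqref{eq:mov} applies.

We will first find a fractional solution. Let $\mathcal P:=\{x\in[0,1]^V:\sum_ux_u\le B\}$. For a colored coverage instance, put $w_d^j:=w_d(1+\one[\kappa(d)=j])$ and
\[
H_j(x):=\sum_dw_d^j\Big(1-\prod_{u\in R_d}(1-x_u)\Big).
\]
This is the expectation of $\hat h_j$ when each $u$ is chosen independently with probability $x_u$.

Our rounding first takes the nodes of large marginal value, following work on multi-objective submodular maximization~\cite{CVZ10,Udw18}. With arbitrarily many objectives that problem is inapproximable unless $\mathit{P}=\mathit{NP}$~\cite{KMGG08}. Here the number of objectives does not matter, because the $\hat g_j$ sum to $\hat g$.

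\begin{lemma}\label{lem:round}
Given a colored coverage instance and $x\in\mathcal P$, one can sample in polynomial time a set $S$ with $|S|\le B$ and $\E\big[\max_j(H_j(x)-\hat h_j(S))^+\big]\le22B^{-1/4}\Gamma$.
\end{lemma}

\begin{proof}
By subadditivity, every set $R$ has $\hat h_j(R)\le2\Gamma(|R|/B+1)$. Hence $H_j(x)\le4\Gamma$, and we may assume $B\ge256$. Let $t:=\lceil B^{3/4}\rceil\le2B^{3/4}\le B/2$. Let $T$ be the result of $t$ greedy steps for $\hat g$. By submodularity, every marginal value $\hat g(u\mid T):=\hat g(T\cup\{u\})-\hat g(T)$ is at most $\Gamma/t$.

Let $R$ contain each $u$ independently with probability $(1-2t/B)x_u$. Output $T\cup R$ if $|R|\le B-t$, and $T$ otherwise. By Chebyshev's inequality the second case has probability at most $B/t^2\le B^{-1/2}$. It contributes at most $4B^{-1/2}\Gamma$ to the expected loss.

The function $z\mapsto H_j(zx)$ is concave on $[0,1]$ and vanishes at $0$. Therefore
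\[
\E[\hat h_j(T\cup R)]\ge(1-2t/B)H_j(x)\ge H_j(x)-16B^{-1/4}\Gamma .
\]
Adding $u$ to $R$ changes $\hat g_j(T\cup R)$ by at most $\hat g_j(u\mid T)$. The Efron--Stein inequality gives
\[
\sum_j\Var[\hat g_j(T\cup R)]\le\sum_ux_u\sum_j\hat g_j(u\mid T)^2\le\sum_ux_u\,\hat g(u\mid T)^2\le B^{-1/2}\Gamma^2 .
\]
The same bound holds for $\Var[\hat g(T\cup R)]$. So the largest deviation of any $\hat h_j(T\cup R)$ from its mean has expectation at most $2B^{-1/4}\Gamma$. Adding the three losses proves the lemma.
\end{proof}

The next standard fact reduces $k$ inequalities to one weighted inequality. Its proof uses Nash's fixed-point map~\cite{Nash51}. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^k$.

\begin{lemma}\label{lem:fixed}
If $\Phi:\Sigma\to\mathbb R^k$ is continuous and $\sum_j\mu_j\Phi_j(\mu)\ge0$ for all $\mu\in\Sigma$, then some $\mu\in\Sigma$ has $\Phi_j(\mu)\ge0$ for all $j$.
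\end{lemma}

\begin{proof}
Let $\psi_j:=\max(0,-\Phi_j)$. By Brouwer's theorem, the map $\mu\mapsto(\mu+\psi(\mu))/(1+\sum_j\psi_j(\mu))$ has a fixed point, at which $\psi(\mu)=\mu\sum_j\psi_j(\mu)$. If $\psi(\mu)\neq0$, then $\Phi_j(\mu)<0$ whenever $\mu_j>0$. This contradicts the hypothesis.
\end{proof}

\paragraph{Reaching the Threshold in R-PLTR.}
We now show that the constant in Theorem~\ref{thm:quadratic} is exact. The controller mixes the best seed sets against the individual opponents. These sets can overlap and have different values, so the mixing weights have to be chosen with care.

\begin{thrm}\label{thm:threshold}
Let $m\ge3$ and $B\ge C\varepsilon^{-4}$. In R-PLTR there is a non-adaptive $(\rho_m-\varepsilon)$-approximate controller with $N_1$ polls and unrestricted running time.
\end{thrm}

\begin{proof}
Write $\rho:=\rho_m=\frac12(1+\frac1k)$, and take the instance of Lemma~\ref{lem:estimate}. It suffices to find $x\in\mathcal P$ with $H_j(x)\ge\rho M_j$ for all $j$. Lemma~\ref{lem:round} and~\eqref{eq:transfer} then give $\E[\MOV(S)]\ge(\rho-O(\varepsilon))\OPT$.

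For $z\in[0,1]$ define the decreasing function
\[
r(z):=\frac{1-z/k}{1+z}=1-\frac{2\rho z}{1+z}\in(0,1].
\]
We claim that
\begin{equation}\label{eq:r}
r(y)\,r(z)\le r(y+z)\qquad\text{whenever }y,z\ge0\text{ and }y+z\le1 .
\end{equation}
Indeed, $r(y)r(z)=\frac{1-(y+z)/k+yz/k^2}{1+(y+z)+yz}$ is a weighted average of $r(y+z)$ and $1/k^2$. Since $k\ge2$, we have $1/k^2\le\frac12(1-\frac1k)=r(1)\le r(y+z)$.

Let $S_j$ be a seed set with $\hat h_j(S_j)=M_j$. For $\mu\in\Sigma$, define
\[
x_u(\mu):=1-\prod_{j:\,u\in S_j}r(\mu_j).
\]
This point lies in $\mathcal P$, because the concavity of $z/(1+z)$ gives
\[
\sum_ux_u(\mu)\le B\sum_j\big(1-r(\mu_j)\big)=2\rho B\sum_j\frac{\mu_j}{1+\mu_j}\le2\rho B\,\frac k{k+1}=B .
\]
By Lemma~\ref{lem:fixed}, it remains to show that $\sum_j\mu_jH_j(x(\mu))\ge\rho\sum_j\mu_jM_j$ for every $\mu$. We compare the two sides item by item.

Fix an item $d$ of color $i$. Let $T:=\{j:S_j\cap R_d\ne\emptyset\}$ and $\nu:=\sum_{j\in T\setminus\{i\}}\mu_j\le1-\mu_i$. After division by $w_d$, the item contributes $\nu+2\mu_i\one[i\in T]$ to $\sum_j\mu_jM_j$. To $\sum_j\mu_jH_j(x(\mu))$ it contributes at least
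\[
\Lambda:=(1+\mu_i)\Big(1-\prod_{j\in T}r(\mu_j)\Big).
\]
If $i\notin T$, then~\eqref{eq:r} gives $\Lambda\ge1-r(\nu)=\frac{2\rho\nu}{1+\nu}\ge\rho\nu$. If $i\in T$, then~\eqref{eq:r} gives
\[
\Lambda\ge1+\mu_i-\Big(1-\frac{\mu_i}k\Big)r(\nu)
=2\rho\mu_i+\rho\nu\cdot\frac{2(1-\mu_i/k)}{1+\nu}\ge\rho\,(2\mu_i+\nu),
\]
since $2(1-\mu_i/k)\ge2-\mu_i\ge1+\nu$. The required inequality holds in both cases.
\end{proof}

\begin{remark}
Some condition on $B$ is necessary. Let $m=3$, $B=1$, and $\tau=\delta n$. Take three stars, sized so that seeding them gives $(g_1,g_2)=(\tau,0)$, $(0,\tau)$, and $(0.475\tau,0.475\tau)$. Let the isolated voters be biased towards $c_1$ as in Theorem~\ref{thm:quadratic}, biased towards $c_2$, or unbiased, with probabilities $0.45$, $0.45$, and $0.1$. As $n\to\infty$, the mean of $\MOV/\OPT$ tends to $0.45+0.225+0.1/1.425<0.746$ for each of the first two stars. For the third it tends to $0.9\cdot0.7125+0.1<0.746$. With $o(1/\delta^2)$ polls, the laws of the output in the three cases are $o(1)$ apart in total variation. So the ratio is at most $0.746+o(1)$, which is below $\rho_3$.
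\end{remark}

\paragraph{Polynomial-Time Control with Few Polls.}
The sets $S_j$ above are $\mathit{NP}$-hard to find. Running the greedy algorithm on $\hat g$ and using~\eqref{eq:transfer} proves only the ratio $\frac12(1-\frac1e)-\varepsilon$. The factor $1-\frac1e$ can be avoided. Write $x(R):=\sum_{u\in R}x_u$, and define
\[
U_j:=\max_{x\in\mathcal P}\sum_dw_d^j\min\{1,x(R_d)\},\qquad
K_j(x):=\sum_dw_d^j\big(1-e^{-x(R_d)}\big).
\]
The number $U_j$ is the value of a linear program, and $U_j\ge M_j$. The function $K_j$ is the concave extension of coverage used in~\cite{DRY11}, and $K_j\le H_j$ on $\mathcal P$.

\begin{algorithm}[ht]
\caption{\textsc{PollAndHedge}}\label{alg:hedge}
\begin{algorithmic}[1]
\Require Weighted graph $G$; number of candidates $m$; budget $B$; parameters $\delta,\varepsilon$
\State Poll $N_1$ random voters and build the estimates of Lemma~\ref{lem:estimate}
\If{$B<\varepsilon^{-4}$} \Return a seed set maximizing $\hat g$, found by enumeration
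\EndIf
\State Compute $U_1,\dots,U_k$
\State Find $x\in\mathcal P$ maximizing $\min_j\big(K_j(x)-U_j/2\big)$ up to an additive $\varepsilon\delta n$
\State \Return the set obtained from $x$ by Lemma~\ref{lem:round}
\end{algorithmic}
\end{algorithm}

\begin{thrm}\label{thm:half}
For all $m\ge2$ and $B\ge1$, Algorithm~\ref{alg:hedge} yields a polynomial-time, non-adaptive $(\frac12-\varepsilon)$-approximate controller with $N_1$ polls in R-PLTR. In PLTR the same guarantee is attained with unrestricted running time.
\end{thrm}

\begin{proof}
A maximizer $S$ of $\hat g$ has $\hat h_j(S)\ge\Gamma\ge M_j/2$ for all $j$. By~\eqref{eq:transfer}, this settles the case $B<\varepsilon^{-4}$, and also the claim on PLTR for all $B$.

In the remaining case the algorithm maximizes an explicit concave function over $\mathcal P$, which takes polynomial time. By Lemma~\ref{lem:round} and~\eqref{eq:transfer}, it suffices to show that the maximum is nonnegative. Let $x^j\in\mathcal P$ attain $U_j$, and put $x(\mu):=\sum_j\mu_jx^j$ for $\mu\in\Sigma$. By Lemma~\ref{lem:fixed}, we only need $\sum_j\mu_jK_j(x(\mu))\ge\frac12\sum_j\mu_jU_j$.

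Fix an item $d$ of color $i$. Let $z_j:=\min\{1,x^j(R_d)\}$, $p:=\sum_j\mu_jz_j$, and $\nu:=\mu_iz_i$. Then $0\le\nu\le p\le1$, $\nu\le\mu_i$, and $p\le x(\mu)(R_d)$. After division by $w_d$, the item contributes $p+\nu$ to $\sum_j\mu_jU_j$, and at least $(1+\nu)(1-e^{-p})$ to $\sum_j\mu_jK_j(x(\mu))$. So we need
\[
(1+\nu)(1-e^{-p})\ge\frac{p+\nu}2 .
\]
Both sides are affine in $\nu$, so it is enough to check $\nu=0$ and $\nu=p$. The first case follows from $1-e^{-p}\ge(1-\frac1e)p$. The second is equivalent to $e^p\ge1+p$.
\end{proof}

\paragraph{Control with Estimated Gaps.}
With $N_2$ further polls the controller also learns how the opponents stand.

\begin{thrm}\label{thm:full}
For all $m\ge2$ and $B\ge1$, there are non-adaptive controllers with $N_1+N_2$ polls that are
\begin{enumerate}
\item[(i)] $(1-\varepsilon)$-approximate in PLTR and in R-PLTR, with unrestricted running time;
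\item[(ii)] $(1-\frac1e-\varepsilon)$-approximate in R-PLTR, in polynomial time.
\end{enumerate}
\end{thrm}

\begin{proof}
Estimate $F(c_j,\emptyset)$ by $n$ times the frequency of $c_j$ among $N_2$ polls. The variances of these estimates sum to at most $n^2/N_2$. The resulting gaps $\hat\Delta_j\ge0$ therefore satisfy
\[
\E\big[\max_j|\hat\Delta_j-\Delta_j|\big]\le2n/\sqrt{N_2}\le\varepsilon\,\OPT .
\]
Let $\widehat{\MOV}(S):=\min_j(\hat h_j(S)+\hat\Delta_j)$. By Lemma~\ref{lem:estimate}, $\E[\max_S|\widehat{\MOV}(S)-\MOV(S)|]\le2\varepsilon\,\OPT$. Returning a maximizer $\hat S$ of $\widehat{\MOV}$ proves (i). It also proves (ii) when $B<\varepsilon^{-4}$.

For larger $B$, maximize the concave function $\min_j(K_j(x)+\hat\Delta_j)$ over $\mathcal P$, up to an additive $\varepsilon\delta n$. At the indicator vector of $\hat S$ this function is at least $(1-\frac1e)\widehat{\MOV}(\hat S)$. Rounding with Lemma~\ref{lem:round} loses $O(\varepsilon)\OPT$ in expectation, which proves (ii).
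\end{proof}

\begin{corollary}
Fix $m\ge3$ and $\alpha\in(0,1)\setminus\{\rho_m\}$. Let $\delta$ be sufficiently small and $B$ sufficiently large, in terms of $m$ and $\alpha$ only. Then the least number of polls of a non-adaptive $\alpha$-approximate controller for R-PLTR is given by~\eqref{eq:main}. If $\alpha<\frac12$ or $\alpha>\rho_m$, this holds for every $B\ge1$ and also in PLTR. For adaptive controllers, the lower bounds hold without the logarithm.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:quadratic} and~\ref{thm:linear}. The upper bounds are Theorems~\ref{thm:threshold}, \ref{thm:half}, and~\ref{thm:full}(i).
\end{proof}

\begin{corollary}
Suppose, as in~\cite{ACCD}, that all distributions are known, and that all values $\pi_v(c)$ and all edge weights are at least $n^{-O(1)}$. For every fixed $\varepsilon>0$, constructive election control in R-PLTR has a randomized polynomial-time $(1-\frac1e-\varepsilon)$-approximation, for any number of candidates.
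\end{corollary}

\begin{proof}
If there is no edge, then $\OPT=0$. Otherwise any edge $(u,v)$ gives $\OPT\ge g(\{u\})\ge\pi_v(c_1)b_{uv}/2$. So the instance is $\delta$-controllable for some $\delta=n^{-O(1)}$. Simulate the polls and apply Theorem~\ref{thm:full}(ii).
\end{proof}

\section{Conclusions and Future Work}

When a campaign can move the margin by a fraction $\delta$ of the electorate, the preference information needed to plan it does not grow with the network. In R-PLTR with a large budget, $\frac m{2(m-1)}$ is the exact ratio at which the dependence on $1/\delta$ changes from nearly linear to quadratic. When the number of candidates is unrestricted the threshold is $\frac12$, and it can be approached in polynomial time for every budget.

Three questions remain. We do not know whether adaptive polls can remove the logarithm in~\eqref{eq:main}. For small budgets, and for PLTR, we have only placed the threshold for fixed $m$ between $\frac12$ and $\rho_m$. Finally, for fixed $m$ we have not determined the best ratio attainable in polynomial time with $o(1/\delta^2)$ polls.

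\end{document}
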